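# How Many Bits Must Be Matched in Independent Component Analysis?

Claude

*Autonomous unpublished manuscript*

**The one-bit-matching conjecture for independent component analysis (ICA) proposes that one bit about each source, its kurtosis sign, is enough for choosing model densities that separate the sources. We ask how many bits are actually necessary, and we find that the answer depends on whether the outputs are constrained to be white. Without that constraint, no bit is needed. We construct one fixed nonlinearity such that every global maximum of the ordinary Infomax likelihood separates any number of nongaussian sources, whether subgaussian, supergaussian, skewed, or of zero kurtosis. The sources need only obey common regularity bounds, and no expansion is truncated. The nonlinearity can come from a normalizable density if the sources keep a fixed distance from the gaussian, but no such density covers them all. With white outputs, exactly ⌊m/2⌋ models are necessary and sufficient for the sources that differ from the gaussian in a moment of order at most m. Thus b bits reach exactly order 2^(b+1) + 1, and no finite number of bits reaches all sources.**

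## 1 Introduction

In independent component analysis (ICA), one observes $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is an unknown invertible $n\times n$ matrix. The sources $s_1,\dots,s_n$ are independent and standardized, that is, of zero mean and unit variance. They are to be recovered from the outputs

$$\mathbf y=\mathbf W\mathbf x=\mathbf B\mathbf s,\qquad \mathbf B=\mathbf W\mathbf A.\tag{1.1}$$

Up to a constant, Infomax (Bell & Sejnowski, 1995) and maximum likelihood (Cardoso, 1997) both maximize

$$L(\mathbf B)=\log|\det\mathbf B|+\sum_{i=1}^n E\,G_i(y_i),\tag{1.2}$$

where $G_i$ is the logarithm of a model probability density function (pdf) and $-G_i'$ is the nonlinearity of the learning rule. Normalization plays no role in the maximization. We therefore call any continuous function $G$ of at most polynomial growth a *model*, and we call it *proper* if $\int\exp G<\infty$. We say that the models *separate* the sources if $L$ attains its maximum and every global maximizer is a scaled permutation matrix.

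The usual understanding is that a fixed model serves either subgaussian or supergaussian sources, but not both. Extended Infomax accordingly switches between two models (Lee, Girolami, & Sejnowski, 1999). The one-bit-matching conjecture (Xu, Cheung, & Amari, 1998) asserts that it is enough to match the kurtosis signs of models and sources. Liu, Chiu, and Xu (2004) proved it for white outputs and models of zero skewness, after truncating all pdf's at the fourth order. Local maxima of the truncated criterion were then studied by Ma, Liu, and Xu (2005) and Xu (2007). Ge and Ma (2010) found spurious maxima of the untruncated likelihood numerically.

These studies ask whether one particular bit is sufficient. The closest work on what is necessary is that of Mathis and Douglas (2002). They concluded that no fixed nonlinearity with a convergent Taylor series lets the natural gradient algorithm separate all sources. They also showed that a threshold nonlinearity handles all symmetric sources once its real parameter is tuned to the source.

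Criteria that need no prior information do exist. Examples are sums of squared cumulants (Comon, 1994), likelihoods maximized over a nonparametric class of pdf's (Samworth & Yuan, 2012), and the Wasserstein distance to the gaussian, which was recently shown to be a contrast for all nongaussian sources of finite variance (Jha, Besserve, & Buchholz, 2026; Laplante, Ambroise, & Humbert, 2026). None of them has the form of equation 1.2 with fixed models. To our knowledge, the number of fixed models that this form requires has not been determined.

This letter determines it in two settings. When $\mathbf W$ is unconstrained, a single model separates all nongaussian sources that obey given regularity bounds, for every $n$. The reason is that equation 1.2 optimizes the scale of each output. One function can carry different models at widely separated scales, and each output then selects its own model through its gain. When the outputs must be white, this freedom is lost, and the number of models needed to reach moments of order $m$ is exactly $\lfloor m/2\rfloor$.

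The proof of the first result has three stages. We first show that a mixing inequality for the metric of Zolotarev (1976) survives small perturbations. We then pack finite approximations of this metric into the dilates of one function. Last, we use the determinant in equation 1.2 to exclude all mixing matrices. Deriving a contrast from a mixing inequality is a classical idea (Huber, 1985), and the packing is in the spirit of the universal functions of Birkhoff (1929).

Section 2 proves the zero-bit-matching theorem and examines its limits. Section 3 gives the exact count for white outputs, and section 4 concludes.

## 2 A Theorem on Zero-Bit Matching

Let $z$ be a standard gaussian variable and $g$ its pdf. Fix $M\ge4$. We call a standardized source $s$ *regular* if $Es^4\le M$ and $s$ has a pdf $f\le M$ such that $f(x)-Mx^2$ is concave on $|x|\le 1/M$. For instance, the gaussian, uniform, logistic, Laplace, and centered exponential laws are regular with $M=9$. Remark 1 explains how the conditions on $f$ can be avoided. In this section, $C$ denotes constants that depend only on $M$.

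A *mixture* is a variable $y=\sum_j r_js_j$, where $\sum_j r_j^2=1$ and the $s_j$ are independent and regular. It satisfies $Ey^4=3+\sum_j r_j^4(Es_j^4-3)\le M$. Its pdf is at most $\sqrt2M$, because a unit-norm combination of independent variables with pdf's bounded by $M$ has a pdf bounded by $\sqrt2M$ (Rudelson & Vershynin, 2015, theorem 1.2).

For a regular $s$, a mixture $w$ independent of $s$, and $0\le\sigma\le1/2$, write

$$y_\sigma=\sqrt{1-\sigma^2}\,s+\sigma w.$$

We call a function $e$ *$\delta$-small* if

$$|Ee(y)|\le\delta\quad\text{and}\quad Ee(y_\sigma)-Ee(s)\le\delta\sigma^2\tag{2.1}$$

for all mixtures $y$ and all such $s,w,\sigma$. The parameter $\delta$ adds under sums, scales under positive multiples, and is unchanged by the reflection $x\mapsto-x$.

**Lemma 1.**

1. *If $e\in C^2$, $e(0)=e'(0)=0$, and $|e''(x)|\le\delta(1+x^2)$, then $e$ is $C\delta$-small.*
2. *If $e\ge0$ is continuous and supported in $|x|\le1/(2M)$, then $e$ is $(C\int e)$-small.*
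3. *If $h\in C^3$, $h'(0)=h''(0)=0$, and $|h'''|\le1$, then*

$$|Eh(y_\sigma)-Eh(s)-\sigma^2D_h(s)|\le C\sigma^3,\qquad D_h(s)=\tfrac12E[h''(s)-sh'(s)].\tag{2.2}$$

**Proof.** Put $c=\sqrt{1-\sigma^2}$ and $\Delta=y_\sigma-s=\sigma w-(1-c)s$. Then $1-c=\sigma^2/2+O(\sigma^4)$ and $|\Delta|\le\sigma(|s|+|w|)$.

In part 1, $|e(x)|\le\delta(x^2+x^4)$, which bounds $|Ee(y)|$. Now expand $e(s+\Delta)$ about $s$. By independence, the linear term has mean $-(1-c)E[se'(s)]$. The remainder has mean at most $C\delta E[\Delta^2(1+s^2+w^2)]$. Both are at most $C\delta\sigma^2$.

In part 3, expanding one order further gives

$$Eh(y_\sigma)-Eh(s)=-(1-c)E[sh'(s)]+\tfrac12E[(\sigma^2+(1-c)^2s^2)h''(s)]+O(E|\Delta|^3).$$

Since $|h'(x)|\le x^2$ and $|h''(x)|\le|x|$, equation 2.2 follows.

In part 2, the bound on $|Ee(y)|$ follows from the bound on the pdf of $y$. Next let $|x|\le1/(2M)$. The function $f(u)-Mu^2$ is concave and bounded by $M$ in absolute value on $|u|\le1/M$, so it has a supergradient of size at most $C$ at $x$. Hence, for some $p$ with $|p|\le C$,

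$$f(u)\le f(x)+p(u-x)+C(u-x)^2$$

on $|u|\le1/M$. Because $f\le M$, this holds for all real $u$ after $C$ is enlarged. The pdf of $y_\sigma$ at $x$ is therefore

$$c^{-1}Ef\big((x-\sigma w)/c\big)\le f(x)+C\sigma^2.$$

Integrating against $e\ge0$ completes the proof. ∎

Let $\mathcal F$ consist of the smooth functions $\phi$ with $|\phi'''|\le1$ and $\phi(0)=\phi'(0)=\phi''(0)=0$. The Zolotarev distance from a mixture to the gaussian is

$$\zeta(y)=\sup_{\phi\in\mathcal F}\{E\phi(y)-E\phi(z)\}\in[0,M].$$

Since $y$ and $z$ share their first two moments, $|E\phi(y)-E\phi(z)|\le\zeta(y)\sup|\phi'''|$ for every smooth $\phi$ with a bounded third derivative. Taking sines and cosines shows that $\zeta$ vanishes only at the gaussian and that $\zeta\to0$ forces convergence in law to $z$.

Replacing the sources by gaussians one at a time gives the well-known inequality $\zeta(y)\le\sum_j|r_j|^3\zeta(s_j)$. By the Cauchy–Schwarz inequality, $U=\zeta^2$ then satisfies

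$$U\Big(\sum_jr_js_j\Big)\le\sum_jr_j^4\,U(s_j).\tag{2.3}$$

This resembles the mixing law of the kurtosis used by Liu et al. (2004), except that $U$ has no sign to be matched. Moreover,

$$U(y)=\sup_{h\in\mathcal H}Eh(y),\qquad \mathcal H=\{2u(\phi-E\phi(z))-u^2:\ \phi\in\mathcal F,\ 0\le u\le M\}.\tag{2.4}$$

The family $\mathcal H$ is closed under reflection. Its members satisfy $|h(0)|\le C$, $h'(0)=h''(0)=0$, and $|h'''|\le C$.

A uniform approximation of $U$ would give only approximate separation. The next lemma shows that equation 2.3 survives exactly once a threshold is subtracted. We write $u^+=\max(u,0)$.

**Lemma 2.** *For each $t\in(0,1]$, there is a $\delta\in(0,t]$ with the following property. Let $\mathcal K$ be a family of functions, closed under reflection, each of the form*

$$F=h+e-\kappa,\qquad h\in\mathcal H,\quad e\text{ being }\delta\text{-small},\quad \kappa\ge0\text{ a constant}.$$

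*Suppose that $\tilde U(y)=\sup_{F\in\mathcal K}EF(y)$ is at least $U(y)-\delta$ for all mixtures. Then every mixture $y=\sum_jr_js_j$ satisfies*

$$\tilde U(y)-t\le\sum_jr_j^4\,\big(\tilde U(s_j)-t\big)^+.\tag{2.5}$$

**Proof.** Set $\delta=t\sigma_0^2/5$, where $\sigma_0\in(0,1/2]$ is chosen below. The assumptions give $|\tilde U-U|\le\delta$. After reordering the sources and changing signs, we may assume that $r_1=\max_j|r_j|$. Put $\sigma=\sqrt{1-r_1^2}$. The case $\sigma=0$ is trivial.

If $\sigma\ge\sigma_0$, then $\sum_jr_j^4\le r_1^2\le1-\sigma_0^2$. Equation 2.3 gives

$$\tilde U(y)-t\le\sum_jr_j^4\big(\tilde U(s_j)-t\big)+\big[(t+\delta)(1-\sigma_0^2)+\delta-t\big],$$

and the bracket is at most $2\delta-t\sigma_0^2<0$.

If $0<\sigma<\sigma_0$, then $y=y_\sigma$ with $s=s_1$ and some mixture $w$. Fix $F=h+e-\kappa$ in $\mathcal K$, and let $d=\tilde U(s)-EF(s)\ge0$. Then $Eh(s)\ge U(s)-d-2\delta$.

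The coefficient $D_h(s)$ in equation 2.2 does not depend on $w$, so we can bound it by mixing $s$ with an independent gaussian. By equations 2.2 to 2.4,

$$Eh(s)+\sigma_0^2D_h(s)-C\sigma_0^3\le U\Big(\sqrt{1-\sigma_0^2}\,s+\sigma_0z\Big)\le(1-\sigma_0^2)^2U(s).$$

Hence $D_h(s)\le-2U(s)+C\sigma_0+(d+2\delta)/\sigma_0^2$. Applying equations 2.1 and 2.2 to $y$ itself, we get

$$\begin{aligned}EF(y)&\le EF(s)+\sigma^2\big(D_h(s)+C\sigma_0+\delta\big)\\&\le(1-2\sigma^2)\tilde U(s)-d\,(1-\sigma^2/\sigma_0^2)+\sigma^2\big(C\sigma_0+5\delta/\sigma_0^2\big).\end{aligned}$$

Choose $\sigma_0$ so that $C\sigma_0\le t$ for the last constant $C$. Then $EF(y)-t\le(1-2\sigma^2)(\tilde U(s)-t)$. Since $0\le1-2\sigma^2\le r_1^4$, taking the supremum over $F$ proves equation 2.5. ∎

We turn to the second stage. For a model $G$, define the contribution of an output with gain $a$, and its best value, by

$$\Lambda(a,y)=\log|a|+EG(ay),\qquad V(y)=\sup_{a\ne0}\Lambda(a,y).\tag{2.6}$$

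We say that $G$ *fits* a class of regular sources if, for all independent $s_j$ in the class and all unit vectors $(r_j)$, each supremum $V(s_j)$ is attained and

$$0<V(s_j)\le\tfrac18,\qquad V\Big(\sum_jr_js_j\Big)\le\sum_jr_j^4\,V(s_j).\tag{2.7}$$

The *distance* of $s$ from the gaussian will mean $\sup_x|P(s\le x)-P(z\le x)|$.

**Lemma 3.** *There is a $C^2$ model $G$, bounded above and with $G''$ bounded, that fits all regular nongaussian sources. For each $\tau>0$, there is an $\alpha>0$ such that $G(x)-\alpha x^2$ fits all regular sources at distance at least $\tau$ from the gaussian.*

**Proof.** *The pieces.* For $k=1,2,\dots$, let $t_k=1/k$, and let $\delta_k$ be given by lemma 2. The second derivatives of the members of $\mathcal H$ are uniformly Lipschitz and vanish at $0$. By the Arzelà–Ascoli theorem, $\mathcal H$ is thus totally bounded in the norm $|h(0)|+\sup_x|h''(x)|/(1+x^2)$. By lemma 1, there is a finite set $\mathcal H_k\subset\mathcal H$ with

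$$\max_{h\in\mathcal H_k}Eh(y)\ge U(y)-\delta_k/4\quad\text{for all mixtures }y.\tag{2.8}$$

List the members of $\mathcal H_1,\mathcal H_2,\dots$ consecutively as $h_1,h_2,\dots$. Whenever $k$ and $\ell$ appear together below, $k$ is the block to which the index $\ell$ belongs.

Fix a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $X_k\ge1$, put

$$\psi_\ell(x)=\chi(x/X_k)\,\big(h_\ell(x)-h_\ell(0)\big).$$

Then $|\psi_\ell'''|\le C$, $|\psi_\ell''(x)|\le C|x|$, and $\psi_\ell''=h_\ell''$ on $|x|\le X_k$. For $|b-1|\le1/2$, the second derivative of $\psi_\ell(bx)-h_\ell(x)$ is therefore at most $C(|b-1|+1/X_k)(1+x^2)$ in absolute value. By lemma 1, we can choose $X_k$ and $\beta_k\in(0,1/2]$ so that

$$\psi_\ell(bx)+h_\ell(0)-h_\ell(x)\ \text{ is }(\delta_k/4)\text{-small whenever }|b-1|\le\beta_k.\tag{2.9}$$

Then choose $\epsilon_k>0$ so that, throughout block $k$,

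$$\epsilon_k\sup|\psi_\ell''|\le\frac12,\qquad \epsilon_k\big(\sup|\psi_\ell|+|h_\ell(0)|+2\big)\le\min\Big\{\frac{\beta_k^2}2,\frac1{8k}\Big\}.\tag{2.10}$$

Put $c_\ell=\frac12+\epsilon_k(h_\ell(0)-t_k)$, which lies in $[0,1]$.

*The assembly.* Fix a smooth concave function $S$ on $[0,\infty)$ with $S(u)=u$ for $u\le1/2$ and $S(u)=1$ for $u\ge2$. Let $T_\ell\ge4X_k^2$ be an increasing sequence, to be specified shortly, and define

$$K_\ell(x)=-T_\ell\,S\Big(\frac{x^2}{2T_\ell}\Big)+\epsilon_k\psi_\ell(x).$$

On the support of $\psi_\ell$, the first term equals $-x^2/2$. Also, $|\epsilon_k\psi_\ell(x)|\le x^2/4$ and $\min(u/2,1)\le S(u)\le1$. Consequently,

$$K_\ell(0)=K_\ell'(0)=0,\qquad|K_\ell''|\le C,\qquad-T_\ell\le K_\ell(x)\le-\min(x^2/4,\,T_\ell).\tag{2.11}$$

The model is

$$G(x)=c_1+\sum_{\ell\ge1}K_\ell(x/\lambda_\ell),\qquad\lambda_1=1,\quad\lambda_{\ell+1}=\lambda_\ell\exp(T_\ell+c_{\ell+1}-c_\ell).\tag{2.12}$$

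Since $\lambda_{\ell+1}/\lambda_\ell\ge\exp(T_\ell-1)>2$, the function $G$ is $C^2$, $G''$ is bounded, and $G\le1$. The scales have been chosen so that $c_1-\sum_{i<\ell}T_i=c_\ell-\log\lambda_\ell$.

*Gains far from every scale.* Given $x$, let $\ell$ be the first index with $x^2<4T_\ell\lambda_\ell^2$. In equation 2.12, the earlier terms equal $-T_i$ and the later terms are nonpositive. Thus $G(x)\le1-\log\lambda_\ell-x^2/(4\lambda_\ell^2)$.

Write $b_\ell=|a|/\lambda_\ell$. Jensen's inequality and the bound on the pdf of a mixture give

$$\begin{aligned}\Lambda(a,y)&\le2\log E\big[|a|^{1/2}\exp(G(ay)/2)\big]\\&\le1+2\log\sum_\ell b_\ell^{1/2}\,E\exp(-b_\ell^2y^2/8)\\&\le C+2\log\sum_\ell\min(b_\ell,1/b_\ell)^{1/2}.\end{aligned}\tag{2.13}$$

If no $b_\ell$ lies in $[1/\rho,\rho]$, the last sum is bounded by two geometric series and is at most $C\rho^{-1/2}$. Fix $\rho\ge2$, depending only on $M$, such that $\Lambda(a,y)<0$ in this case.

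*Gains near a scale.* By equation 2.12,

$$\log\lambda_\ell+G(\lambda_\ell x)=c_\ell-x^2/2+\epsilon_k\psi_\ell(x)+e_\ell(x),$$

where $e_\ell=e_\ell^{\rm in}+e_\ell^{\rm out}$ and

$$e_\ell^{\rm in}(x)=\sum_{i<\ell}\big[K_i(\lambda_\ell x/\lambda_i)+T_i\big],$$

$$e_\ell^{\rm out}(x)=\Big[\frac{x^2}2-T_\ell S\Big(\frac{x^2}{2T_\ell}\Big)\Big]+\sum_{i>\ell}K_i(\lambda_\ell x/\lambda_i).$$

We have $e_1^{\rm in}=0$. For $\ell>1$, equation 2.11 shows that $0\le e_\ell^{\rm in}\le\ell T_{\ell-1}$, with support in $|x|\le2\sqrt{T_{\ell-1}}\exp(1-T_{\ell-1})$.

The bracket in $e_\ell^{\rm out}$ vanishes for $x^2\le T_\ell$ and has a second derivative bounded by $C$. The sum in $e_\ell^{\rm out}$ has a second derivative bounded by $C\exp(-2T_\ell)$. So $e_\ell^{\rm out}$ and its derivative vanish at $0$, and $|(e_\ell^{\rm out})''(x)|\le C(1+x^2)/T_\ell$.

By parts 1 and 2 of lemma 1,

$$e_\ell(bx)\ \text{ is }(\epsilon_k\delta_k/4)\text{-small whenever }1/\rho\le|b|\le\rho,\tag{2.14}$$

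provided that $T_{\ell-1}$ and $T_\ell$ exceed a bound determined by $\ell$, $\epsilon_k$, $\delta_k$, and $M$. None of these depends on the sequence $(T_\ell)$. We now fix that sequence so that equation 2.14 holds for every $\ell$.

For $a=b\lambda_\ell$ with $1/\rho\le|b|\le\rho$, we then have $\Lambda(a,y)=\epsilon_k(EF_{\ell,b}(y)-t_k)$, where

$$F_{\ell,b}(x)=\psi_\ell(bx)+h_\ell(0)+\frac{e_\ell(bx)-\omega(b)}{\epsilon_k},\qquad\omega(b)=\frac{b^2-1}2-\log|b|\ge\frac{(|b|-1)^2}2.$$

Equations 2.10 and 2.14 give $\Lambda(a,y)\le\min\{\beta_k^2/2,1/(8k)\}-\omega(b)$. Hence $\Lambda(a,y)\le0$ unless $a$ lies in one of the compact sets

$$I_k=\{b\lambda_\ell:\ \ell\text{ in block }k,\ \big||b|-1\big|\le\beta_k\}.$$

*The mixing inequality.* Consider the functions $F_{\ell,b}$ that correspond to $I_k$. They form a family closed under reflection. By equations 2.9 and 2.14, each is $h_\ell(\pm x)$ plus a $(\delta_k/2)$-small function minus a nonnegative constant, and the constant is zero when $b=1$. By equation 2.8, the supremum of their expectations is at least $U-3\delta_k/4$.

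Lemma 2 therefore applies, and $V_k(y)=\max_{a\in I_k}\Lambda(a,y)$ satisfies

$$\epsilon_k\big(U(y)-2t_k\big)\le V_k(y)\le\frac1{8k},\qquad V_k\Big(\sum_jr_js_j\Big)\le\sum_jr_j^4\,V_k(s_j)^+.\tag{2.15}$$

If $s$ is nongaussian, then $U(s)>2t_k$ for large $k$, so $V(s)=\sup_kV_k(s)\in(0,1/8]$. This supremum is attained because $V_k\le1/(8k)$. The inequality in equation 2.7 follows from equation 2.15 for gains in some $I_k$, and from $\Lambda\le0$ for all other gains.

*The proper version.* Convergence in law to $z$ implies uniform convergence of distribution functions. So there is a $k_1$ such that $U(s)\ge3t_{k_1}$ for all regular $s$ at distance at least $\tau$. Choose $k_2\ge k_1$ with $1/(8k_2)\le\epsilon_{k_1}t_{k_1}$. Then choose $\alpha>0$ with $\alpha a^2\le\epsilon_k\delta_k/4$ on $I_k$ for all $k\le k_2$.

Replacing $G$ by $G(x)-\alpha x^2$ subtracts $\alpha a^2$ from $\Lambda$. Denote the new suprema by $V_k^\alpha$ and $V^\alpha$. For $k\le k_2$, the hypotheses of lemma 2 still hold, and hence so does equation 2.15. In particular, $V^\alpha(s_j)\ge1/(8k_2)$ for the sources under consideration. For $k>k_2$,

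$$V_k^\alpha\Big(\sum_jr_js_j\Big)\le V_k\Big(\sum_jr_js_j\Big)\le\sum_j\frac{r_j^4}{8k}\le\sum_jr_j^4\,V^\alpha(s_j).$$

Attainment and equation 2.7 follow as before. ∎

The third stage gives the zero-bit-matching theorem.

**Theorem 1.** *For each $M\ge4$, there is one model $G$, with a Lipschitz nonlinearity $-G'$, such that the following hold for every $n$.*

1. *The choice $G_1=\dots=G_n=G$ separates any $n$ independent regular nongaussian sources.*
2. *For each $\tau>0$, there is an $\alpha>0$, independent of $n$, such that the single pdf $p(x)\propto\exp(G(x)-\alpha x^2)$ separates any $n$ independent regular sources at distance at least $\tau$ from the gaussian.*

**Proof.** By lemma 3, it is enough to show that a model that fits the sources separates them. Write an invertible $\mathbf B$ as $\operatorname{diag}(a_1,\dots,a_n)\mathbf R$, where $\mathbf R=(r_{ij})$ has rows of unit length. By equation 2.7,

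$$L(\mathbf B)=\log|\det\mathbf R|+\sum_i\Lambda\big(a_i,(\mathbf R\mathbf s)_i\big)\le\log|\det\mathbf R|+\sum_jV(s_j)\sum_ir_{ij}^4.\tag{2.16}$$

Let $q_j=\sum_ir_{ij}^2$ and $\vartheta(q)=q-1-\log q\ge0$. Since $\sum_jq_j=n$, Hadamard's inequality for the columns gives

$$\log|\det\mathbf R|\le\tfrac12\sum_j\log q_j=-\tfrac12\sum_j\vartheta(q_j).$$

The numbers $r_{ij}^2$ lie in $[0,1]$. By convexity, $\sum_ir_{ij}^4-1$ is at most $0$ if $q_j\le1$, at most $(q_j-1)^2$ if $1\le q_j\le2$, and at most $q_j-1$ if $q_j\ge2$. For $q>1$, the ratio $\vartheta(q)/(q-1)^2$ decreases and $\vartheta(q)/(q-1)$ increases. Both equal $1-\log2>2/7$ at $q=2$. Thus in all cases $\sum_ir_{ij}^4\le1+\frac72\vartheta(q_j)$. Using $V(s_j)\le1/8$, we obtain

$$L(\mathbf B)\le\sum_jV(s_j)-\frac1{16}\sum_j\vartheta(q_j).$$

A diagonal matrix with optimal gains attains $\sum_jV(s_j)$. Every maximizer therefore has $q_j=1$ for all $j$. Since $V(s_j)>0$, equation 2.16 then forces $\sum_ir_{ij}^4=1$, so each column of $\mathbf R$ has exactly one nonzero entry. As $\mathbf R$ is invertible, $\mathbf B$ is a scaled permutation. ∎

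The distance $\tau$ in part 2 cannot be dropped.

**Theorem 2.** *For every proper model $G$, there are two regular nongaussian sources that $G_1=G_2=G$ does not separate.*

**Proof.** If $s$ has a pdf bounded by $2g$, the first inequality in equation 2.13 gives

$$\Lambda(a,s)\le2\log\int2g(x)\,|a|^{1/2}\exp(G(ax)/2)\,dx.$$

The normalized dilates of the $L^2$ function $\exp(G/2)$ tend weakly to zero as $|a|\to0$ or $\infty$, so the right side tends to $-\infty$. In particular, the even function $\Phi(a)=\Lambda(a,z)$ has a maximum $\Phi^*$. Moreover, there is a compact interval $I\subset(0,\infty)$ such that $\Lambda(a,s)<\Phi^*$ for all such $s$ and all $|a|\notin I$.

On $(0,\infty)$, $\Phi$ is real analytic and not constant. It thus has finitely many maximizers $a_1,\dots,a_p$ there, and $\Phi^*-\Phi$ vanishes at each of them to order at most some integer $d$.

Let $\mathcal E$ be the infinite-dimensional space of smooth, even, compactly supported functions $\eta$ with $\int\eta=\int x^2\eta=0$. Choose a nonzero $\eta\in\mathcal E$ subject to finitely many linear conditions: the smooth function $\Psi(a)=\int G(ax)\eta(x)\,dx$ vanishes to order at least $d$ at each $a_i$, and

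$$\iint G\big(a_1(x+x')/\sqrt2\big)\,\eta(x)g(x')\,dx\,dx'=0.$$

Scale $\eta$ down until $g\pm\eta$ are regular pdf's bounded by $2g$ and $|\Psi|\le\Phi^*-\Phi$ on $I$. For sources with these pdf's, $\Lambda=\Phi\pm\Psi\le\Phi^*$, so every scaled permutation has $L\le2\Phi^*$.

Give $s_1$ the pdf $g+\eta$ and $s_2$ the pdf $g\pm\eta$. Let $\mathbf B$ be $a_1$ times the rotation by $\pi/4$. Both outputs have the same law, and

$$L(\mathbf B)=2\Phi^*\pm2\iint G\big(a_1(x+x')/\sqrt2\big)\,\eta(x)\eta(x')\,dx\,dx'.$$

For one choice of sign, this mixing matrix does at least as well as every separating matrix. ∎

**Remark 1.** The conditions on the source pdf's can be enforced blindly. Add to $\mathbf x$ independent gaussian noise with the same covariance as $\mathbf x$, and divide by $\sqrt2$. This keeps $\mathbf A$ and replaces each $s_j$ by $(s_j+z_j)/\sqrt2$, with independent standard gaussians $z_j$. The new source is regular if $Es_j^4\le M$, and it is nongaussian if $s_j$ is. After this step, part 1 of theorem 1 covers all nongaussian sources with $Es_j^4\le M$, including discrete ones.

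**Remark 2.** Liu et al. (2004) assumed zero model skewness, but a universal model cannot be symmetric. Let both sources have the pdf $g+\eta$, where $\eta\ne0$ is small, smooth, compactly supported, and odd, with $\int x\eta=0$. If $G$ is even, then $\Lambda(a,s_j)=\Lambda(a,z)$, and the two values $\Lambda(a,(s_1\pm s_2)/\sqrt2)$ add up to $2\Lambda(a,z)$. Every separating matrix is then equaled or exceeded by a multiple of the rotation by $\pi/4$.

## 3 The Exact Number of Bits for White Outputs

We now impose $E(\mathbf y\mathbf y^T)=\mathbf I$, as Liu et al. (2004) did. Then $\mathbf B=\mathbf R$ is orthonormal and $L(\mathbf R)=\sum_iEG_i(y_i)$. In this section, separation refers to maximization over orthonormal matrices.

Let $\mathcal S_m$ be the class of standardized sources with $E|s|^m<\infty$ and $Es^k\ne Ez^k$ for some $k\le m$. No regularity is assumed. A list of models *suffices* for $\mathcal S_m$ if, for any $n$ independent sources in $\mathcal S_m$, some choice of $G_1,\dots,G_n$ from the list separates them. The choice may use complete knowledge of the source laws. Matching $b$ bits per source amounts to using a list of $2^b$ models.

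Let $H_k$ be the Chebyshev–Hermite polynomials, defined by $\exp(ux-u^2/2)=\sum_kH_k(x)u^k/k!$. Write

$$\mu_k(s)=EH_k(s),\qquad A_k(s)=\max_{3\le i<k}|\mu_i(s)|,\qquad A_3(s)=0.$$

Thus $\mu_1=\mu_2=0$, $\mu_3$ is the skewness, and $\mu_4$ is the kurtosis. From order six on, the mixing law of $\mu_k$ contains products across sources. The next lemma bounds these products linearly, with no bound on the source moments. Constants $C$ now depend only on $m$.

**Lemma 4.** *Let the $s_j$ be independent and standardized, with $E|s_j|^m<\infty$. Let $y=\sum_jr_js_j$ with $\sum_jr_j^2=1$. For $3\le k\le m$,*

$$\Big|\mu_k(y)-\sum_jr_j^k\mu_k(s_j)\Big|\le C\sum_jr_j^2(1-r_j^2)A_k(s_j).\tag{3.1}$$

**Proof.** The generating function gives the polynomial identity

$$H_k(y)=k!\sum_{k_1+\dots+k_n=k}\ \prod_j\frac{r_j^{k_j}H_{k_j}(s_j)}{k_j!}.$$

Take expectations. The difference in equation 3.1 is a sum, with bounded coefficients, of terms $\prod_{i=1}^pr_{j_i}^{a_i}\mu_{a_i}(s_{j_i})$. Here $p\ge2$, the $j_i$ are distinct, each $a_i\ge3$, and $\sum_ia_i=k$. There are no such terms for $k\le5$.

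For a given term, let $A=\max_iA_k(s_{j_i})$. We claim that $\prod_i|\mu_{a_i}(s_{j_i})|\le CA$. This is clear if $A\le1$. Otherwise, let $d$ be the even number in $\{k-2,k-1\}$, so that $a_i<d<k$. Expanding $x^d$ in Hermite polynomials gives $Es_{j_i}^d\le CA$. Jensen's inequality for the probability measure $s^2\,dP$ gives

$$|\mu_a(s)|\le CE|s|^a\le C(Es^d)^{(a-2)/(d-2)},\qquad 3\le a\le d.$$

The exponents of the $p$ factors add up to $(k-2p)/(d-2)\le1$, which proves the claim.

Each term is thus at most $C\big(\prod_ir_{j_i}^2\big)\sum_iA_k(s_{j_i})$ in absolute value. If one index is fixed at $j$, the sum of $\prod_ir_{j_i}^2$ over the other indices is at most $r_j^2(1-r_j^2)^{p-1}\le r_j^2(1-r_j^2)$. The number of choices of $p$ and $(a_i)$ is bounded in terms of $m$, and equation 3.1 follows. ∎

Let $N=\lfloor m/2\rfloor$. For a small $\varepsilon\in(0,1]$ depending only on $m$, put $\tilde H_k=\varepsilon^kH_k$ for $k\le m$ and $\tilde H_{m+1}=0$. Our list is

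$$P_1=\tilde H_3-\frac1{m^2}\sum_{\ell=2}^N\tilde H_{2\ell},\qquad P_\ell=\tilde H_{2\ell}+\tilde H_{2\ell+1}\quad(2\le\ell\le N).\tag{3.2}$$

**Theorem 3.** *Let $m\ge4$ and $n\ge2$, and let the outputs be constrained to be white.*

1. *The $\lfloor m/2\rfloor$ models in equation 3.2 suffice for $\mathcal S_m$. Each source $s$ can be matched on its own, to a model that maximizes $EP_\ell(\pm s)$ over $\ell$ and the sign.*
2. *No list of fewer than $\lfloor m/2\rfloor$ models, proper or not, suffices for $\mathcal S_m$. This remains true for sources that are regular, symmetric, and identically distributed.*

**Proof.** For part 1, write $\xi_k=E\tilde H_k(s)$ and define

$$v(s)=\max_{\ell,\pm}EP_\ell(\pm s)=\max\Big\{|\xi_3|-\frac1{m^2}\sum_{\ell=2}^N\xi_{2\ell},\ \ \max_{2\le\ell\le N}\big(\xi_{2\ell}+|\xi_{2\ell+1}|\big)\Big\}.\tag{3.3}$$

Every $\xi_{2\ell}$ is at most $v$. Hence $v\ge0$, for otherwise the first entry would be positive. The first entry now gives $|\xi_3|\le2v$ and $-\xi_{2\ell}\le2m^2v$, and the remaining entries give $|\xi_{2\ell+1}|\le3m^2v$. Thus $|\xi_k|\le3m^2v$ for $3\le k\le m$. In particular, $v>0$ on $\mathcal S_m$, and $\varepsilon^kA_k(s)\le3m^2\varepsilon\,v(s)$.

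Let $y=\sum_jr_js_j$ with $\sum_jr_j^2=1$, and expand $EP_\ell(\pm y)$ by lemma 4. For $\varepsilon$ small enough, the errors total at most $\frac18\sum_jr_j^2(1-r_j^2)v(s_j)$.

Consider the main terms belonging to one source, and write $r=|r_j|$. For $\ell\ge2$, they contribute at most

$$r^{2\ell}\big(\xi_{2\ell}+|\xi_{2\ell+1}|\big)\le r^3v.$$

For $P_1$, they contribute at most

$$r^3\Big(|\xi_3|-\frac1{m^2}\sum_{\ell=2}^N\xi_{2\ell}\Big)+\frac1{m^2}\sum_{\ell=2}^N(r^3-r^{2\ell})\xi_{2\ell}\le r^3v+\frac18r^2(1-r^2)v.$$

Here we used $0\le r^3-r^{2\ell}\le(\ell-1)r^2(1-r^2)$ and $\binom N2\le m^2/8$. Since $r^3\le r^2-\frac12r^2(1-r^2)$, we conclude that

$$v(y)\le\sum_j\Big[r_j^2-\frac14r_j^2(1-r_j^2)\Big]v(s_j).$$

Summing over the rows of an orthonormal $\mathbf R$ gives, for any choice of models from the list,

$$L(\mathbf R)\le\sum_iv(y_i)\le\sum_jv(s_j)-\frac14\sum_jv(s_j)\Big(1-\sum_ir_{ij}^4\Big).\tag{3.4}$$

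With the matched models, a diagonal sign matrix attains $\sum_jv(s_j)$. Every maximizer therefore has $\sum_ir_{ij}^4=1$ for all $j$ and is a signed permutation.

For part 2, let $Q_1,\dots,Q_{N'}$ be models with $N'\le N-1$. Our sources will be symmetric, so we may replace the models by their even parts. For $\eta$ in the space $\mathcal E$ from the proof of theorem 2, put $f=g+\eta$ and

$$\Gamma_\ell(\eta)=\int Q_\ell f-\iint Q_\ell\big((x+x')/\sqrt2\big)f(x)f(x')\,dx\,dx'.$$

This is a polynomial of degree at most two in $\eta$ that vanishes at $0$. Its linear part is

$$\Gamma_\ell'(\eta)=\int(Q_\ell-2\mathcal TQ_\ell)\,\eta,\qquad\mathcal TQ(x)=EQ\big((x+z)/\sqrt2\big).$$

Every linear relation among the $\Gamma_\ell'$ also holds among the $\Gamma_\ell$. To see this, suppose that $\sum_\ell u_\ell\Gamma_\ell'=0$ on $\mathcal E$, and let $Q=\sum_\ell u_\ell Q_\ell$. The even function $Q-2\mathcal TQ$ is then a combination of $1$ and $x^2$. The operator $\mathcal T$ is bounded on $L^2(g)$ and satisfies $\mathcal TH_k=2^{-k/2}H_k$. So all Hermite coefficients of $Q$ beyond order two vanish. Hence $Q$ is quadratic, and $\sum_\ell u_\ell\Gamma_\ell\equiv0$.

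The quantities $\mu_{2i}=\int H_{2i}\,\eta$, for $2\le i\le N$, are $N-1$ linearly independent functionals on $\mathcal E$. There are two cases.

*Case 1: Some $\mu_{2i}$ is outside the span of the $\Gamma_\ell'$.* Select a basis of that span from among the $\Gamma_\ell'$. The corresponding $\Gamma_\ell$, together with $\mu_{2i}$, form a map whose derivative at $0$ is surjective. The inverse function theorem, applied on a finite-dimensional subspace of $\mathcal E$, gives arbitrarily small $\eta$ at which these $\Gamma_\ell$ vanish and $\mu_{2i}\ne0$. By the linear relations, all the $\Gamma_\ell$ vanish there.

*Case 2: Every $\mu_{2i}$ is in the span.* Since $N'\le N-1$, the $\Gamma_\ell'$ are then independent and span the same space as the $\mu_{2i}$. Choose $\eta$ with $\Gamma_\ell'(\eta)=-1$ for all $\ell$. Its small positive multiples have all $\Gamma_\ell<0$ and some $\mu_{2i}\ne0$.

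In either case, we obtain a regular symmetric pdf $g+\eta$ in $\mathcal S_m$ with $\Gamma_\ell(\eta)\le0$ for all $\ell$. Give this pdf to all $n$ sources, and choose any models $Q_{\ell_1},\dots,Q_{\ell_n}$. All signed permutations have the same value of $L$. Rotating the first two outputs by $\pi/4$ changes that value by $-\Gamma_{\ell_1}(\eta)-\Gamma_{\ell_2}(\eta)\ge0$. So these models do not separate the sources. ∎

**Remark 3.** By theorem 3, $b\ge1$ bits suffice for $\mathcal S_m$ exactly when $m\le2^{b+1}+1$. Since the counterexamples are regular, no finite list handles all regular nongaussian sources with white outputs. This is the same class that a single model handles in theorem 1.

**Remark 4.** One bit reaches order five, so the kurtosis sign does not use the bit fully. An explicit pair of models is

$$H_3-H_4\qquad\text{and}\qquad H_4+H_5,$$

and the bit records which of $|\mu_3|-\mu_4$ and $\mu_4+|\mu_5|$ is larger. Their maximum $v$ is positive on $\mathcal S_5$. Lemma 4 has no error term at these orders, and the argument above bounds each source's contribution by $(2r^3-r^4)v=[r^2-r^2(1-r)^2]v$. Separation follows as in equation 3.4. The odd orders cost no bits because the sign of each output is free.

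## 4 Conclusions

We have determined how much must be known about the sources in order to choose models for likelihood-based ICA. With white outputs, reaching moments of order $m$ takes exactly $\lfloor m/2\rfloor$ models. With free output gains, one fixed model separates all regular nongaussian sources in every dimension. That model can be a genuine pdf when the sources stay a fixed distance from the gaussian, while no pdf works without such a margin.

Like the theorem of Liu et al. (2004), these results concern global maxima of the expected likelihood. The universal model depends on the bound $M$ and uses extremely separated scales, and we make no claim that gradient learning finds the right scale. Whether a universal model of moderate size exists, and whether one model can serve all $M$ at once, remain open.

## References

Bell, A. J., & Sejnowski, T. J. (1995). An information-maximization approach to blind separation and blind deconvolution. *Neural Computation, 7*, 1129–1159.

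Birkhoff, G. D. (1929). Démonstration d'un théorème élémentaire sur les fonctions entières. *Comptes Rendus de l'Académie des Sciences, 189*, 473–475.

Cardoso, J. F. (1997). Infomax and maximum likelihood for blind source separation. *IEEE Signal Processing Letters, 4*, 112–114.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing, 36*, 287–314.

Ge, F., & Ma, J. (2010). Spurious solution of the maximum likelihood approach to ICA. *IEEE Signal Processing Letters, 17*, 655–658.

Huber, P. J. (1985). Projection pursuit. *Annals of Statistics, 13*, 435–475.

Jha, A., Besserve, M., & Buchholz, S. (2026). *Linear independent component analysis via optimal transport*. arXiv:2607.14081.

Laplante, F., Ambroise, C., & Humbert, P. (2026). *Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian*. arXiv:2607.12832.

Lee, T. W., Girolami, M., & Sejnowski, T. J. (1999). Independent component analysis using an extended infomax algorithm for mixed subgaussian and supergaussian sources. *Neural Computation, 11*, 417–441.

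Liu, Z. Y., Chiu, K. C., & Xu, L. (2004). One-bit-matching conjecture for independent component analysis. *Neural Computation, 16*, 383–399.

Ma, J., Liu, Z., & Xu, L. (2005). A further result on the ICA one-bit-matching conjecture. *Neural Computation, 17*, 331–334.

Mathis, H., & Douglas, S. C. (2002). On the existence of universal nonlinearities for blind source separation. *IEEE Transactions on Signal Processing, 50*, 1007–1016.

Rudelson, M., & Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices, 2015*(19), 9594–9617.

Samworth, R. J., & Yuan, M. (2012). Independent component analysis via nonparametric maximum likelihood estimation. *Annals of Statistics, 40*, 2973–3002.

Xu, L. (2007). One-bit-matching theorem for ICA, convex-concave programming on polyhedral set, and distribution approximation for combinatorics. *Neural Computation, 19*, 546–569.

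Xu, L., Cheung, C. C., & Amari, S. I. (1998). Further results on nonlinearity and separation capability of a linear mixture ICA method and learned LPM. In C. Fyfe (Ed.), *Proceedings of the I&ANN'98* (pp. 39–45).

Zolotarev, V. M. (1976). Metric distances in spaces of random variables and their distributions. *Mathematics of the USSR-Sbornik, 30*, 373–401.
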